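# A Short Convergence Proof for Distance-Based Reconstruction of Oncogenetic Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An oncogenetic tree is a probabilistic model for the sets of genetic aberrations found in tumors. Desper *et al.* (2000) reconstruct such a tree by estimating distances between aberrations and passing them to a tree-fitting routine. Their main theorem asserts that $k$ independent samples from a tree with leaf set $L$ give expected $L_1$ error $O(|L|^2/\sqrt{kp_{\min}})$, where $p_{\min}$ is the smallest probability of a leaf. We give a short, self-contained proof of this bound for every oncogenetic tree, with the fitting done by inserting the leaves in order of decreasing frequency. The proof consists of one coupling and a second-moment estimate. The original analysis uses the pivot method as its fitting routine. A six-leaf example shows that the bound is false for that routine, so a change of routine is necessary. The same coupling proves the bound for the pivot method once $p_{\min}$ is replaced by the smallest joint probability of two leaves.

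**Key words:** cancer, oncogenetic trees, tree fitting, coupling, sample complexity.

## 1. INTRODUCTION

Tumor cells accumulate gains and losses of chromosomal material, and some of these events tend to appear together. A tumor is usually observed only once, so the dependencies among events must be inferred by comparing many tumors. Desper *et al.* (1999) introduced oncogenetic trees for this purpose. Desper *et al.* (2000) then placed the observed events at the leaves of a tree with hidden internal vertices. Their algorithm converts observed frequencies into distances and calls a tree-fitting routine of the user's choice.

Their Theorem 3.1 bounds the expected $L_1$ error of the resulting distribution by $O(|L|^2/\sqrt{kp_{\min}})$. Their argument, the only one we know of for this bound, follows the analysis of Cavender–Farris trees by Farach and Kannan (1996). It bounds the largest error in the distances and invokes the approximation theorem for the pivot method of Agarwala *et al.* (1999). It then uses quartets to match edges of the true and fitted trees, shows that unmatched edges are short, and couples the two models edge by edge.

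In this paper, we grow both trees one leaf at a time and give the two branches added for each leaf the same randomness. No edges have to be matched, and no approximation theorem is needed. The coupling also shows that misplacing a leaf is harmless unless that leaf or a later one occurs. If frequent events are inserted first, the least reliable distances therefore receive the least weight.

Our statement differs from the original in one respect. We keep the model, the estimated distances, the meaning of $p_{\min}$, and the bound, but **we fit the tree by insertion instead of by the pivot method**. With the pivot method, the theorem as printed is false: the error can have order $1/(p_{\min}\sqrt{k})$ with only six leaves. We prove this, and we also derive a corrected bound for the pivot method from our coupling.

Several ingredients are familiar. Leaf insertion goes back to Farris (1972) and Waterman *et al.* (1977). Csűrös and Kao (2001) use the most reliable distances first in an insertion algorithm for recovering topology. Like Gronau and Moran (2007), we work with depths of common ancestors. The oncogenetic model also describes packet loss in multicast networks, where Ni and Tatikonda (2008) use the same distances and Ni *et al.* (2010) add leaves sequentially. Cutting a tree at Poisson points is a standard device; see Aldous and Pitman (1998). Cryan *et al.* (2001) learn general two-state trees in variational distance, and Choo *et al.* (2022) treat symmetric ones, both with much longer arguments and larger polynomial bounds. Our contribution is the weighted leaf-by-leaf coupling and its combination with the frequency order.

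Section 2 describes the model and the insertion procedure. Section 3 gives the algorithm and proves the upper bounds. Section 4 presents the counterexample, on which Section 3 does not depend. We close with a short Discussion.

## 2. TREE MODELS AND THEIR METRICS

### 2.1. The model

An *oncogenetic tree* $T$ is a finite tree with root $r$, a set $L$ of $n$ leaves called *events*, and a probability $p(e)\in(0,1]$ on each edge. Keep each edge $e$ independently with probability $p(e)$, and let $X\subseteq L$ be the set of leaves still connected to $r$. The distribution of $X$ is denoted $p_T$. For $x,y\in L$, put

$$p_x=\Pr(x\in X),\qquad p_{xy}=\Pr(x,y\in X),\qquad p_{\min}=\min_{x\in L}p_x .$$

In particular, $p_{xx}=p_x$. The root is treated as an event that always occurs, so $p_r=1$ and $p_{rx}=p_x$.

### 2.2. The reconstruction problem

**Input:** $k$ independent samples from $p_T$, where $T$ is unknown.

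**Output:** an oncogenetic tree $T^*$ with leaf set $L$ that has small error

$$\|p_T-p_{T^*}\|_1=\sum_{S\subseteq L}|p_T(S)-p_{T^*}(S)|.$$

### 2.3. Path metrics and overlaps

Regard each edge $e$ as a segment of length $-\log p(e)$, and let $d$ be the resulting path metric. The *depth* of a point is its distance from $r$. The *overlap* $h(x,y)$ is the length shared by the paths from $r$ to $x$ and to $y$. Two events both occur exactly when all edges on these two paths are kept. Hence

$$d(x,y)=\log\frac{p_xp_y}{p_{xy}^2},\qquad h(x,y)=\frac{d(r,x)+d(r,y)-d(x,y)}2=\log\frac{p_{xy}}{p_xp_y}\ge 0. \tag{1}$$

We can sample from $p_T$ by placing *cuts* on the tree according to a Poisson process of rate one. The edges are then independently free of cuts with probabilities $p(e)$, and $X$ consists of the leaves whose paths have no cut.

### 2.4. Building a tree by insertion

Number the events $1,\dots,n$, and give the root the number $0$. Call a symmetric matrix $g$ on $L$ *admissible* if $0\le g(x,y)\le g(x,x)$ for all $x,y$. Set $g(i,0)=0$. Starting from the root alone, build a tree $\tau(g)$ as follows.

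> For $i=1,\dots,n$, choose $j\in\{0,\dots,i-1\}$ to maximize $g(i,j)$. At depth $g(i,j)$ on the path to $j$, start a new *branch* that ends in the leaf $i$ at depth $g(i,i)$.

Ties are broken arbitrarily. If a branch starts at an existing leaf, that leaf is moved onto an edge of length zero. An edge of length $t$ receives probability $e^{-t}$.

If $h$ is the overlap matrix of $T$, then $\tau(h)$ rebuilds $T$ as a metric tree, whatever the numbering. Indeed, the path to $i$ leaves the union of the earlier paths at depth $\max_{j<i}h(i,j)$, and this point lies on the path to every maximizing $j$.

## 3. RECONSTRUCTING ONCOGENETIC TREES

### 3.1. The algorithm

The first two steps are those of Desper *et al.* (2000). The third is our choice of fitting routine. We write $\log^+u=\max(0,\log u)$, with $\log 0=-\infty$.

1. Compute the sample frequencies $\hat p_x$ and $\hat p_{xy}$. If some $\hat p_x$ is zero, return an arbitrary tree on $L$.
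2. Compute $\hat d(x,y)=\log\hat p_x+\log\hat p_y-2\log\hat p_{xy}$ on $L\cup\{r\}$.
3. Number the events by increasing $\hat d(r,x)$, so that $\hat p_1\ge\dots\ge\hat p_n$. Return $T^*=\tau(g)$, where
$$g(x,y)=\max\left(0,\frac{\hat d(r,x)+\hat d(r,y)-\hat d(x,y)}2\right)=\log^+\frac{\hat p_{xy}}{\hat p_x\hat p_y}.$$

The matrix $g$ is admissible because $\hat p_{xy}\le\hat p_y$. Step 3 reads only the distances and takes $O(n^2)$ operations. In $T^*$, the event $x$ has probability $e^{-g(x,x)}=\hat p_x$.

### 3.2. Approximation proof

**Theorem 3.1.** *Given $k$ independent samples from any oncogenetic tree $T$, the algorithm of Section 3.1 returns a tree $T^*$ with*

$$E\|p_T-p_{T^*}\|_1\le\frac{80\,|L|^2}{\sqrt{kp_{\min}}}.$$

*Moreover, $p_{T^*}\to p_T$ almost surely as $k\to\infty$.*

Thus $O(|L|^4/(\gamma^2p_{\min}))$ samples suffice for expected error $\gamma$. We first bound the error of $\tau(g)$ by a weighted sum of errors in $g$. We then express those errors through the sample frequencies and take expectations.

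**Lemma 3.1.** *Fix a numbering of $L$, an oncogenetic tree $T$ with overlaps $h$, and an admissible matrix $g$. Let $T^*=\tau(g)$ have event probabilities $p_i^*$, and put $\epsilon_i=\max_{l\le i}|g(i,l)-h(i,l)|$. Then*

$$\|p_T-p_{T^*}\|_1\le10\sum_{i=1}^n\epsilon_i\min\Big(1,\ \sum_{m\ge i}(p_m+p_m^*)\Big).$$

**Proof.** Take independent Poisson processes $N_1,\dots,N_n$ of rate one on $(0,\infty)$. In both $T=\tau(h)$ and $T^*=\tau(g)$, cut the $i$th branch at those of its points whose depths lie in $N_i$. This produces samples $X$ from $p_T$ and $X^*$ from $p_{T^*}$.

Let $R_i$ consist of the depths of the cuts on the path to $i$ in $T$, together with the points of $N_i$ beyond the depth of $i$. Define $R_i^*$ in the same way in $T^*$, and put $R_0=R_0^*=\emptyset$. For $i\ge1$, each of these sets is pieced together from $N_1,\dots,N_i$ over fixed disjoint intervals. It is therefore a Poisson process of rate one.

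Suppose that in $T^*$ the $i$th branch starts on the path to $j<i$, at depth $s=g(i,j)$. Then

$$h(i,j)\ge s-\epsilon_i,\qquad \max_{l<i}h(i,l)\le s+\epsilon_i,$$

where the second inequality uses the maximality of $g(i,j)$. Up to depth $s-\epsilon_i$, therefore, $R_i$ agrees with $R_j$ and $R_i^*$ agrees with $R_j^*$. Beyond depth $s+\epsilon_i$, both $R_i$ and $R_i^*$ agree with $N_i$.

Call $i$ *bad* if $R_i\cup R_i^*$ meets $[s-\epsilon_i,s+\epsilon_i]$, or if $R_i$ meets the closed interval between $h(i,i)$ and $g(i,i)$. Counting the expected number of such points gives

$$\Pr(i\text{ is bad})\le5\epsilon_i .$$

If none of $1,\dots,m$ is bad, induction gives $R_i=R_i^*$ for all $i\le m$. Since $R_m$ has no point between the two depths of $m$, the leaf $m$ then belongs to both $X$ and $X^*$ or to neither. Consequently,

$$\Pr(X\ne X^*)\le\sum_{i=1}^n\Pr\big(i\text{ is bad, and some }m\ge i\text{ lies in }X\cup X^*\big). \tag{2}$$

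The condition $m\in X$ says that the processes $N_l$ have no points in certain fixed intervals. Conditioning on it amounts to deleting the points there, which cannot make $i$ bad. (This is an elementary case of the inequality of Harris, 1960.) Thus

$$\Pr(i\text{ is bad},\ m\in X)\le5\epsilon_ip_m,$$

and likewise with $X^*$ and $p_m^*$. The $i$th term of (2) is therefore at most $5\epsilon_i\sum_{m\ge i}(p_m+p_m^*)$, and it is also at most $5\epsilon_i$. The lemma follows from $\|p_T-p_{T^*}\|_1\le2\Pr(X\ne X^*)$. ∎

To measure the sampling error, define for $x,y\in L$

$$\xi_{xy}=\frac{|\hat p_{xy}-p_{xy}|}{\sqrt{p_{xy}}},\qquad \eta_x=\max_{y\in L}\,(\xi_{xy}+\xi_{xx}+\xi_{yy}).$$

The variance of a sample frequency gives $E\xi_{xy}^2\le1/k$. A maximum is at most the square root of the sum of squares, so Jensen's inequality gives

$$E\eta_x\le3\sqrt{n/k}. \tag{3}$$

**Lemma 3.2.** *If every $\hat p_x$ is positive, then the numbering and the matrix $g$ of Step 3 satisfy $\epsilon_i\le\eta_i/\hat p_i$.*

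**Proof.** We use the inequality

$$|\log u-\log v|\le\frac{|u-v|}{\sqrt{uv}}\qquad(u,v>0), \tag{4}$$

which is $|t|\le|2\sinh(t/2)|$ with $t=\log(u/v)$. Fix $1\le l\le i$ and put $c=\hat p_i\hat p_l$. We pass from $g(i,l)=\log^+(\hat p_{il}/c)$ to $h(i,l)=\log^+(p_{il}/(p_ip_l))$ in two moves.

First replace $\hat p_{il}$ by $p_{il}$. By (4), applied to $\max(\hat p_{il},c)$ and $\max(p_{il},c)$, the value changes by at most $\xi_{il}/\sqrt c$. Then replace $c$ by $p_ip_l$. By (4) again, the value changes by at most $\xi_{ii}/\sqrt{\hat p_i}+\xi_{ll}/\sqrt{\hat p_l}$. All three denominators are at least $\hat p_i$, because $\hat p_i\le\hat p_l\le1$. ∎

**Proof of the Theorem.** Let $G$ be the condition that $\hat p_x\ge p_x/2$ for all $x\in L$. Chebyshev's inequality gives $\Pr(G^c)\le4n/(kp_{\min})$.

When $G$ holds, $p_m+p_m^*\le3\hat p_m\le3\hat p_i$ for all $m\ge i$. The $i$th minimum in Lemma 3.1 is then at most $\min(1,3n\hat p_i)\le\sqrt{3n\hat p_i}$. The two lemmas give

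$$\|p_T-p_{T^*}\|_1\le10\sum_{i=1}^n\frac{\eta_i}{\hat p_i}\sqrt{3n\hat p_i}\le10\sqrt{\frac{6n}{p_{\min}}}\sum_{x\in L}\eta_x . \tag{5}$$

The last sum does not depend on the numbering. When $G$ fails, the error is at most $2$. Using (3) and $\Pr(G^c)\le\sqrt{\Pr(G^c)}$, we obtain

$$E\|p_T-p_{T^*}\|_1\le\frac{30\sqrt6\,n^2+4\sqrt n}{\sqrt{kp_{\min}}}\le\frac{80\,n^2}{\sqrt{kp_{\min}}}.$$

By the strong law of large numbers, almost surely $G$ holds for all large $k$ and every $\eta_x$ tends to zero. Convergence follows from (5). ∎

### 3.3. Fitting in the $L_\infty$ norm

Given a *pivot* $a\in L\cup\{r\}$, consider the path metrics that agree with $\hat d$ on all pairs containing $a$. The *pivot method* of Agarwala *et al.* (1999) returns one of these, $d^*$, that minimizes $\|d^*-\hat d\|_\infty$. Those authors prove that

$$\|d^*-\hat d\|_\infty\le\alpha\|d'-\hat d\|_\infty\quad\text{for every path metric }d', \tag{6}$$

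with $\alpha=3$. Lemma 3.1 applies to any routine with such a guarantee. Put $q_{\min}=\min_{x,y\in L}p_{xy}$, which is at least $p_{\min}^2$ by (1).

**Corollary 3.1.** *Replace Step 3 by a routine that satisfies (6) whenever $\hat d$ is finite, and returns an arbitrary tree on $L$ otherwise. Then $k$ independent samples from any oncogenetic tree $T$ give*

$$E\|p_T-p_{T^*}\|_1\le\frac{90(1+\alpha)|L|^2}{\sqrt{kq_{\min}}}.$$

**Proof.** Let $\zeta=\max_{x,y}\xi_{xy}/\sqrt{q_{\min}}$. As in (3), $E\zeta\le n/\sqrt{kq_{\min}}$. It suffices to show that the error is at most $90(1+\alpha)n\zeta$, which is clear if $\zeta>1/2$.

Otherwise every $\hat p_{xy}$ is at least $p_{xy}/2$, and (4) gives $\|\hat d-d\|_\infty\le4\sqrt2\,\zeta\le6\zeta$. By (6) and (1), the overlaps $h^*$ of $T^*$ satisfy $\|h^*-h\|_\infty\le9(1+\alpha)\zeta$. Since $T^*=\tau(h^*)$, Lemma 3.1 finishes the proof. ∎

## 4. A DIFFICULT TREE FOR THE PIVOT METHOD

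Lemma 3.1 of Desper *et al.* (2000) bounds the distance errors in terms of $p_{\min}$. However, the accuracy of $\hat d(x,y)$ is governed by $p_{xy}$, which can be of order $p_{\min}^2$. The next example shows that this affects the conclusion as well as the proof. The pivot method transfers the error in a rare pair to a common pair.

**Proposition 4.1.** *There is a constant $c>0$ with the following property. For every sufficiently small $\theta>0$, there is a six-leaf tree $T$ with $p_{\min}=\theta$ on which the pivot method has*

$$E\|p_T-p_{T^*}\|_1\ge\frac{c}{\theta\sqrt k}$$

*for all sufficiently large $k$. This holds however the pivot is chosen and ties are broken.*

Letting $\theta\to0$ rules out a bound $C|L|^2/\sqrt{kp_{\min}}$ with an absolute constant $C$.

**Proof.** The root has one child $w$, which has children $u_1,u_2,u_3$. Each $u_i$ has two leaves, $x_i$ and $z_i$. The edges into the $z_i$ have probability $4\theta\le1/2$, and all other edges have probability $1/2$. Then $p_{z_i}=\theta$ and $p_{z_iz_j}=2\theta^2$ for $i\ne j$. Every other single or pair probability is at least $\theta/4$, and all three $z_i$ occur together with probability $4\theta^3$.

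Put $\sigma=1/(\theta\sqrt k)$. As $k\to\infty$, the variables $(\hat p_{uv}/p_{uv}-1)/\sigma$ converge jointly to a centered Gaussian vector. The three coordinates for pairs $z_iz_j$ with $i\neq j$ have variance $1/2-\theta^2$ and mutual covariance $\theta-\theta^2$. All other coordinates have variance at most $4\theta$. Let $k\to\infty$ and then $\theta\to0$. Linearizing the logarithm, we see that $(\hat d-d)/\sigma$ tends to three independent $N(0,2)$ variables on those pairs, and to zero elsewhere.

Let $Z$ be the indicator of the three pairs. It follows that, for small $\theta$ and then large $k$,

$$\|\hat d-d+16\sigma Z\|_\infty<\sigma/2 \tag{7}$$

with probability at least a positive absolute constant. We show that (7) forces an error of at least $\sigma/100$ when $\sigma$ is small.

By symmetry, assume that the pivot $a$ is $r$, $x_3$, or $z_3$. For distinct $u,v\ne a$, let

$$b(u,v)=\tfrac12\big(d(a,u)+d(a,v)-d(u,v)\big)$$

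be the overlap seen from $a$. Define $\hat b$ and $b^*$ from $\hat d$ and $d^*$ in the same way. Among trees with the prescribed distances from $a$, the pivot method minimizes $\|b^*-\hat b\|_\infty$. Put $s=-1$ if $a=z_3$, and $s=1$ otherwise. By (7), $\hat b(u,v)-b(u,v)$ is within $\sigma$ of

$$8\sigma\big(Z(u,v)-Z(a,u)-Z(a,v)\big).$$

This quantity is always $0$ or $8s\sigma$, and it is $8s\sigma$ at $(z_1,z_2)$.

Each point of $L\cup\{r\}$ lies at the end of its own edge, of length at least $\log2$. Change the length of the edge at $a$ by $4s\sigma$, and adjust the other six so that the distances from $a$ agree with $\hat d$. The resulting tree has overlaps $b+4s\sigma$, which are within $5\sigma$ of $\hat b$. By optimality, $\|b^*-\hat b\|_\infty\le5\sigma$. Writing $\beta=d(a,w)=b(z_1,z_2)=b(x_1,x_2)$, we get

$$|b^*(z_1,z_2)-\beta|\ge2\sigma,\qquad\|b^*-b\|_\infty\le14\sigma .$$

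For $i=1,2$ we have $b(x_i,z_i)=\beta+\log2$, so $b^*(x_i,z_i)>b^*(z_1,z_2)$. In $T^*$, the paths from $a$ to $x_1$ and $x_2$ therefore separate exactly where the paths to $z_1$ and $z_2$ do. That is, $b^*(x_1,x_2)=b^*(z_1,z_2)$. The distances from $a$ to $x_1$ and $x_2$ are each correct to within $\sigma/2$, so

$$|d^*(x_1,x_2)-d(x_1,x_2)|\ge3\sigma .$$

The probabilities that determine $d(x_1,x_2)$ in (1) are all at least $1/32$. If $\|p_T-p_{T^*}\|_1\le1/64$, the left side above is thus at most $256\|p_T-p_{T^*}\|_1$. Hence the error is at least $\min(1/64,\,3\sigma/256)\ge\sigma/100$. ∎

## 5. DISCUSSION AND FURTHER WORK

The rate stated by Desper *et al.* (2000) is attained by their distance-based approach when the tree is fitted by insertion in order of frequency. The reason is visible in (5). The error in placing event $i$ carries a factor $1/\hat p_i$, but its effect on the distribution is discounted by a factor of at most $\sqrt{3n\hat p_i}$. The pivot method enjoys no such discount. Since $q_{\min}=2\theta^2$ in Section 4, the dependence on $k$ and $q_{\min}$ in Corollary 3.1 is sharp for that method.

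We have not tried to optimize the constants or the power of $|L|$. It would be useful to find the best dependence on $|L|$ for insertion, and to extend the coupling to data with false positive observations.

## REFERENCES

Agarwala, R., Bafna, V., Farach, M., Paterson, M., and Thorup, M. 1999. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM J. Comput.* 28, 1073–1085.

Aldous, D., and Pitman, J. 1998. The standard additive coalescent. *Ann. Probab.* 26, 1703–1726.

Choo, D., Dagan, Y., Daskalakis, C., and Kandiros, A.V. 2022. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.

Cryan, M., Goldberg, L.A., and Goldberg, P.W. 2001. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.* 31, 375–397.

Csűrös, M., and Kao, M.-Y. 2001. Provably fast and accurate recovery of evolutionary trees through harmonic greedy triplets. *SIAM J. Comput.* 31, 306–322.

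Desper, R., Jiang, F., Kallioniemi, O.-P., Moch, H., Papadimitriou, C.H., and Schäffer, A.A. 1999. Inferring tree models for oncogenesis from comparative genome hybridization data. *J. Comp. Biol.* 6, 37–51.

Desper, R., Jiang, F., Kallioniemi, O.-P., Moch, H., Papadimitriou, C.H., and Schäffer, A.A. 2000. Distance-based reconstruction of tree models for oncogenesis. *J. Comp. Biol.* 7, 789–803.

Farach, M., and Kannan, S. 1996. Efficient algorithms for inverting evolution. *Proc. 28th ACM Symp. Theory Comput.*, 230–236.

Farris, J.S. 1972. Estimating phylogenetic trees from distance matrices. *Am. Nat.* 106, 645–668.

Gronau, I., and Moran, S. 2007. Neighbor joining algorithms for inferring phylogenies via LCA distances. *J. Comp. Biol.* 14, 1–15.

Harris, T.E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

Ni, J., and Tatikonda, S. 2008. Network tomography based on additive metrics. arXiv:0809.0158.

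Ni, J., Xie, H., Tatikonda, S., and Yang, Y.R. 2010. Efficient and dynamic routing topology inference from end-to-end measurements. *IEEE/ACM Trans. Netw.* 18, 123–135.

Waterman, M.S., Smith, T.F., Singh, M., and Beyer, W.A. 1977. Additive evolutionary trees. *J. Theor. Biol.* 64, 199–213.
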